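# Stochastic Extragradient for $(L_0,L_1)$-Lipschitz Root-finding Problems: Near-Optimal Complexity and the Price of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient method (EG) solves monotone root-finding problems even when the local Lipschitz constant of the operator grows like $L_0+L_1\|F\|^\alpha$. Choudhury and Loizou (2025) proved this for exact evaluations of $F$, and Rudomanov et al. (2026) have since obtained near-matching upper and lower bounds for $\alpha=1$. We allow unbiased evaluations with variance $\sigma^2$ and determine the complexity, up to logarithmic factors, for every $\alpha\in(0,1]$. For $\alpha=1$ and initial distance $R$, an anchored EG method reaches $\|F(x)\|\le\varepsilon$ with
$$\widetilde O\Big(\frac{(L_0+L_1\sigma)R}{\varepsilon}+(L_1R)^{6/5}+\frac{\sigma^2}{\varepsilon^2}\Big)$$
evaluations, and no randomized method can improve this by more than logarithmic factors. The term $L_1\sigma R/\varepsilon$ appears in neither the noiseless nor the Lipschitz theory, and it can exceed all the other terms by a polynomial factor. For $\alpha<1$ the corresponding term is $L_1(\sigma+\varepsilon)^\alpha R/\varepsilon$, and it is sharp up to a constant depending on $\alpha$.

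## 1 Introduction

Saddle points of convex-concave functions and equilibria of monotone games are solutions of the root-finding problem
$$\text{find } x_*\in\mathbb R^d \text{ with } F(x_*)=0, \tag{1}$$
for a monotone operator $F:\mathbb R^d\to\mathbb R^d$. The standard tool for (1) is the extragradient method of Korpelevich (1976), which takes a trial step and then moves along the value of $F$ found at the trial point. Its classical analysis needs a global Lipschitz constant and exact values of $F$. In learning problems both are often unavailable. *This paper determines the cost of giving up both at once.*

**Beyond a Global Lipschitz Constant.** We use the following condition, which goes back to Zhang et al. (2020) and Chen et al. (2023) for gradients and to Vankov et al. (2024a) for operators. Throughout, $L_0>0$, $L_1\ge0$, $\alpha\in(0,1]$, and
$$\ell(t):=L_0+L_1t^\alpha .$$

**Assumption 1.1.** $F$ is continuous and $\alpha$-symmetric $(L_0,L_1)$-Lipschitz: for all $x,y\in\mathbb R^d$,
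$$\|F(x)-F(y)\|\le \ell\Big(\max_{z\in[x,y]}\|F(z)\|\Big)\,\|x-y\|.$$

**Assumption 1.2.** $F$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It has a root $x_*$ with $\|x_0-x_*\|\le R$.

For $\alpha=1$, Choudhury and Loizou (2025, Theorem 3.6) show that EG with steps proportional to $1/\ell(\|F(x_k)\|)$ finds a point with $\|F(x)\|\le\varepsilon$ after $O(1+(L_0R/\varepsilon+L_1R)^2)$ exact evaluations. Their Theorem 3.7 gives a bound of order $\varepsilon^{-2}$ for $\alpha<1$. For $\alpha=1$, Tyurin et al. (2026) improved the count to $O(1+L_0R/\varepsilon+(L_1R)^{4/3})$. Rudomanov et al. (2026) obtained $O(1+L_0R/\varepsilon+(L_1R)^{6/5})$ and showed that this is optimal up to a logarithm.

**Beyond Exact Evaluations.** We assume only a bound on the variance.

**Assumption 1.3.** A call at $x$ returns $\widetilde F(x)$, drawn with fresh randomness, such that $\mathbb E\widetilde F(x)=F(x)$ and $\mathbb E\|\widetilde F(x)-F(x)\|^2\le\sigma^2$.

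For $L_1=0$, the complexity under this oracle is $\widetilde O(L_0R/\varepsilon+\sigma^2/\varepsilon^2)$ (Chen and Luo, 2024), which is the noiseless cost plus the cost of estimating a mean. For $L_1>0$, Choudhury and Loizou (2025) leave the stochastic case to future work, and Greenberg and Loizou (2026) list it as open for monotone operators. We show that the additive pattern fails in this case.

We write $\mathcal N^*$ for the least number of calls with which a randomized method can return a point with $\|F(x)\|\le\varepsilon$, with probability at least $2/3$, in every dimension and for every operator and oracle satisfying Assumptions 1.1–1.3. The method may use $L_0,L_1,\alpha,R,\sigma,\varepsilon$. We set $\kappa:=\ell(\varepsilon)R/\varepsilon$.

### 1.1 Main Contributions

- **Guarantees under noise.** We give a stochastic EG method for monotone $\alpha$-symmetric $(L_0,L_1)$-Lipschitz operators (Theorems 3.2 and 3.3). It draws two samples per iteration and needs no mini-batches. For $\sigma=0$ and $\alpha=1$, it recovers the best known bound with no logarithmic loss.
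- **A lower bound coupling $L_1$ and $\sigma$.** Every randomized method must pay a term of order $L_1\sigma^\alpha R/\varepsilon$, up to one logarithm when $\alpha=1$ (Theorem 3.4). This leads to near-matching bounds on $\mathcal N^*$ (Corollary 3.5).
- **Sharp noiseless rate for $\alpha<1$.** For $\sigma=0$, our bounds match at $\Theta(L_0R/\varepsilon+L_1R/\varepsilon^{1-\alpha})$, with constants depending on $\alpha$.

**Table 1.** Calls needed for $\|F(x)\|\le\varepsilon$. Constants, which may depend on $\alpha$, are omitted.

| Oracle | Class | Result | Number of calls |
|---|---|---|---|
| Exact | $\alpha=1$ | Choudhury and Loizou (2025) | $(L_0R/\varepsilon+L_1R)^2$ |
| Exact | $\alpha<1$ | Choudhury and Loizou (2025) | $(L_0+(L_1R^\alpha)^{1/(1-\alpha)})^2R^2/\varepsilon^2$ |
| Exact | $\alpha=1$ | Rudomanov et al. (2026) | $L_0R/\varepsilon+(L_1R)^{6/5}$ |
| Noisy | $L_1=0$ | Chen and Luo (2024) | $L_0R/\varepsilon+\sigma^2/\varepsilon^2$, up to logarithms |
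| Noisy | $\alpha=1$ | **Theorem 3.2** | $\frac{(L_0+L_1\sigma)R}{\varepsilon}+(L_1R)^{6/5}+\frac{\sigma^2}{\varepsilon^2}\log^2(2+\kappa)$ |
| Noisy | $\alpha<1$ | **Theorem 3.3** | $\frac{(L_0+L_1(\sigma+\varepsilon)^\alpha)R}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2(2+\kappa)$ |
| Noisy | $\alpha=1$ | **Theorem 3.4** (lower bound) | $\frac{(L_0+L_1\sigma)R}{\varepsilon\log(2+L_1\sigma/L_0)}$ |
| Noisy | $\alpha<1$ | **Theorem 3.4** (lower bound) | $\frac{(L_0+L_1(\sigma+\varepsilon)^\alpha)R}{\varepsilon}$ |

## 2 On the $\alpha$-Symmetric $(L_0,L_1)$-Lipschitz Assumption

We first record the consequences of Assumption 1.1 that drive the upper bounds. We then describe the family of operators behind the lower bound. Proofs are in Appendix B.

### 2.1 A Local Form of the Assumption

The function $\ell$ is nondecreasing and subadditive, and $t/\ell(t)$ is nondecreasing. We use these facts freely.

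**Lemma 2.1.** Let Assumption 1.1 hold, and let $g\ge0$ and $\theta\in(0,1)$.

1. If $\|F(x)\|\le g$ and $\|y-x\|\le\theta g/\ell(g)$, then $\|F(y)-F(x)\|\le\theta g/(1-\theta)$.
2. If $F(x_*)=0$, then $\|F(x)\|/\ell(\|F(x)\|)\le\|x-x_*\|$ for all $x$.

### 2.2 Examples Built from Nonexpansive Maps

Let $\bar\ell(t)$ be the harmonic mean of $\ell$ on $[0,t]$:
$$\phi(t):=\int_0^t\frac{ds}{\ell(s)},\qquad \bar\ell(t):=\frac{t}{\phi(t)},\qquad \bar\ell(0):=L_0 .$$
It is nondecreasing and lies between $L_0$ and $\ell(t)$. Moreover,
$$\bar\ell(t)\ge(1-\alpha)\ell(t)\quad(\alpha<1),\qquad\qquad \bar\ell(t)\ge\frac{\ell(t)}{1+\log(1+L_1t/L_0)}\quad(\alpha=1). \tag{2}$$
The first bound follows from $\ell(s)\ge(s/t)^\alpha\ell(t)$ for $s\le t$. The second follows by evaluating the integral.

**Proposition 2.2.** Let $\Psi:\mathbb R^d\to\mathbb R^d$ be nonexpansive and let $G>0$. Put $h=2/\bar\ell(G)$ and $\lambda(t)=\max\{1/\bar\ell(t)-h/2,\,0\}$. For every $x$ there is exactly one pair $(u,z)$ with
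$$x=z+\lambda(\|u\|)\,u,\qquad hu=z-\Psi(z). \tag{3}$$
The operator $F(x):=u$ is monotone, satisfies Assumption 1.1, and vanishes at the fixed points of $\Psi$.

Wherever $\|F\|\ge G$, this operator equals $(I-\Psi)/h$. Below that level it is a Yosida regularization of $(I-\Psi)/h$, with a parameter that grows as the residual falls.

## 3 Convergence Analysis

We present the method, then its guarantees for $\alpha=1$ and $\alpha\in(0,1)$, and finally the lower bounds. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The method runs in epochs. Each epoch approximately solves $F(x)+\mu(x-a)=0$ for an anchor $a$. It ends when its step sizes add up to a prescribed total, so its length is random.

**Algorithm 1: $\mathrm{Epoch}(X,a,\mu,N)$.** Set $T=100/\mu$, $\eta=T/N$, $x_1=X$ and $t_1=0$. For $k=1,2,\dots$, while $t_k<T$, compute
$$\begin{aligned}
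v_k&=\widetilde F(x_k), & \gamma_k&=\min\Big\{\eta,\ \frac1{4\ell(\|v_k\|)},\ T-t_k\Big\}, & \hat x_k&=x_k-\gamma_kv_k,\\
w_k&=\widetilde F(\hat x_k), & x_{k+1}&=\frac{x_k-\gamma_kw_k+\gamma_k\mu a}{1+\gamma_k\mu}, & t_{k+1}&=t_k+\gamma_k .
\end{aligned}$$
If $K$ is the number of iterations, return $X^+=x_{K+1}$ and $\bar X=T^{-1}\sum_{k\le K}\gamma_kx_{k+1}$.

Across epochs, $\mu$ is first halved down to order $\varepsilon/R$ and then doubled up to $\ell(\varepsilon)$.

**Algorithm 2.** The inputs are $x_0$ and a bound $M\ge\|F(x_0)\|$. Let $A,A'\ge1$ be the absolute constants fixed in Appendix C.2, and put $\delta=\varepsilon/A'$. Let $n\ge0$ and $m\ge1$ be the least integers with $2^n\delta\ge M$ and $2^m\delta\ge\ell(\varepsilon)R$. For $-n\le s\le m$, define
$$\mu_s=\frac{2^{|s|}\delta}{R},\qquad
(g_s,P_s)=\begin{cases}\big(2^{|s|}\delta/\sqrt{|s|+1},\ \ 1+2^{s}\sigma^2/\delta^2\big), & s<0,\\ \big(\delta,\ \ m(1+\sigma^2/\delta^2)\big), & s\ge0,\end{cases}$$
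$$G_s=14\sigma+g_s,\qquad N_s=A\big(\ell(G_s)/\mu_s+P_s\big).$$
Start from $X_{-n}=a_{-n}=x_0$. For $s=-n,\dots,m-1$, set
$$(X_{s+1},\bar X_s)=\mathrm{Epoch}(X_s,a_s,\mu_s,N_s),\qquad a_{s+1}=\tfrac12(a_s+\bar X_s).$$
Return $X_m$.

**Proposition 3.1.** Under Assumptions 1.1–1.3, Algorithm 2 satisfies $\|F(X_m)\|\le\varepsilon$ with probability at least $9/10$. Its expected number of calls is at most
$$C\Big(1+n+\Gamma+\frac{\ell(\sigma)R}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2(2+\kappa)\Big),\qquad
\Gamma:=\frac R\delta\sum_{j=0}^n\Big(\frac{L_0}{2^j}+\frac{L_1\delta^\alpha}{2^{(1-\alpha)j}(j+1)^{\alpha/2}}\Big). \tag{4}$$

The main difficulty is that noise can push the iterates to points where $\|F\|$ is large and $\gamma_k$ is tiny. Charging such steps to the distance from $x_*$ would cost $(L_1R)^2$ calls when $\alpha=1$. We charge them instead to the distance from an exact proximal sequence that uses the same random step sizes. This distance starts at zero, and the exact sequence keeps a small residual.

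To obtain a fixed budget, we abort Algorithm 2 if it would exceed ten times the bound (4).

### 3.1 Convergence Guarantees for Monotone Operators

For $\alpha=1$, the initial residual may be exponential in $L_1R$. We therefore precede Algorithm 2 with the long normalized steps of Rudomanov et al. (2026), using a threshold adjusted for noise (Appendix C.3).

**Theorem 3.2.** Let Assumptions 1.1–1.3 hold with $\alpha=1$. With probability at least $2/3$, the warm-started Algorithm 2 returns a point with $\|F(x)\|\le\varepsilon$. It makes at most
$$C\Big(1+\frac{(L_0+L_1\sigma)R}{\varepsilon}+(L_1R)^{6/5}+\frac{\sigma^2}{\varepsilon^2}\log^2(2+\kappa)\Big)$$
calls.

For $\sigma=0$ the method is deterministic, so it always succeeds, and the bound is that of Rudomanov et al. (2026). For $L_1=0$ it gives the known near-optimal stochastic rate. When $\alpha<1$, no warm start is needed.

**Theorem 3.3.** Let Assumptions 1.1–1.3 hold with $\alpha\in(0,1)$, and take $M=\varepsilon\max\{1,\kappa\}^{1/(1-\alpha)}$. With probability at least $2/3$, Algorithm 2 returns a point with $\|F(x)\|\le\varepsilon$. It makes at most
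$$C\Big(1+\frac{(L_0+L_1\varepsilon^\alpha)R}{(1-\alpha)\varepsilon}+\frac{L_1\sigma^\alpha R}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2(2+\kappa)\Big)$$
calls.

Both theorems pay for the local Lipschitz constant at the noise level, $\ell(\sigma)$, even when $\varepsilon$ is far below $\sigma$.

### 3.2 Lower Bounds for Monotone Operators

This cost is not specific to our method.

**Theorem 3.4.** Let $\alpha\in(0,1]$, $\sigma\ge0$ and $\bar\ell(\varepsilon)R\ge8\varepsilon$. In every sufficiently large dimension, consider any randomized method that makes at most
$$\frac{\bar\ell(\max\{\sigma,\varepsilon\})\,R}{400\,\varepsilon}$$
calls. There are an operator and an oracle satisfying Assumptions 1.1–1.3 for which its output has $\|F(x)\|>\varepsilon$ with probability at least $1/2$.

The queries and the output may be arbitrary points of $\mathbb R^d$. Combining this theorem with the upper bounds gives the following.

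**Corollary 3.5.** Suppose $L_0R\ge8\varepsilon$.

1. If $\alpha=1$, then $c\,\mathcal N/\log\mathcal N\le\mathcal N^*\le C\,\mathcal N\log^2\mathcal N$, where
$$\mathcal N=\frac{(L_0+L_1\sigma)R}{\varepsilon}+(L_1R)^{6/5}+\frac{\sigma^2}{\varepsilon^2}.$$
2. If $\alpha\in(0,1)$, then
$$c\Big((1-\alpha)\frac{\ell(\sigma+\varepsilon)R}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\Big)\le\mathcal N^*\le C\Big(\frac{\ell(\sigma+\varepsilon)R}{(1-\alpha)\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2(2+\kappa)\Big).$$

For example, take $\alpha=1$, $L_0=L_1\varepsilon$ and $\sigma=\varepsilon(L_1R)^{3/5}$, with $L_1R$ large. Without the noise, the problem costs $O((L_1R)^{6/5})$ calls. The estimation cost $\sigma^2/\varepsilon^2$ is of the same order. Yet Theorems 3.2 and 3.4 show that $\mathcal N^*$ is of order $(L_1R)^{8/5}$, up to one logarithm.

## 4 Conclusion

We extended the monotone guarantees for EG under the $\alpha$-symmetric $(L_0,L_1)$-Lipschitz condition to noisy oracles, with near-optimal complexity. Noise raises the effective Lipschitz constant to about $L_0+L_1\sigma^\alpha$.

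Some gaps remain. Our bounds differ by a squared logarithm in the variance term and, for $\alpha=1$, by at most one logarithm in the terms involving $L_1$. The method needs the problem parameters. The lower bound uses state-dependent noise and a general monotone operator, so it does not settle the cases of additive Gaussian noise or min-max structure. We have not treated weak Minty operators.

# Supplementary Material

Appendix A discusses related results and the ideas we borrow. Appendix B contains technical lemmas and the proofs for Section 2. Appendix C proves the upper bounds, and Appendix D proves the lower bounds.

## A Further Related Work

**Generalized Lipschitz operators.** Chu et al. (2026) and Greenberg and Loizou (2026) study parameter-free and constrained versions of EG with exact evaluations. With noise, Vankov et al. (2024b) treat quasi-sharp operators, and Novoselov et al. (2026, Section 4.3) treat strongly monotone ones.

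**Ingredients of the method.** Our step size is a capped, sampled version of the rule of Choudhury and Loizou (2025). As in Vankov et al. (2024b), it depends only on the first sample of an iteration, which keeps the second sample unbiased. Moving anchors appear in Alcala et al. (2023). The long steps, and the way they combine with a moving anchor to give the exponent $6/5$, are due to Rudomanov et al. (2026).

The doubling phase is the recursive regularization of Allen-Zhu (2018), which Chen and Luo (2024) brought to min-max problems. Lee and Kim (2026) and Yoon and Loizou (2026) refine the Lipschitz theory. The latter obtain a squared logarithm under samplewise assumptions, and we claim no novelty for that factor. Viewing EG as an approximate proximal method goes back to Nemirovski (2004), and Yoon and Ryu (2025) compare explicit and proximal trajectories. Here such a comparison is used to count adaptive steps.

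**Ingredients of the lower bound.** We use a shift map in the spirit of Park and Ryu (2022), random embeddings (Woodworth and Srebro, 2016; Carmon et al., 2020), and oracles that withhold coordinates at random (Arjevani et al., 2023). Rudomanov et al. (2026) also define their hard operator through its inverse. The new feature is that an exact value of our operator can involve many undiscovered coordinates. Their number grows as the residual falls, but their size shrinks enough for the noise to hide them.

## B Technical Lemmas

We use three standard facts (Bauschke and Combettes, 2017):

- A monotone operator $\mathcal M$ is maximal if and only if $\mathcal M+\beta I$ is onto, for any fixed $\beta>0$.
- A continuous monotone map on $\mathbb R^d$ is maximal, and adding it to a maximal monotone operator preserves maximality.
- A maximal, strongly monotone operator has a single-valued Lipschitz inverse defined on all of $\mathbb R^d$.

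**Lemma B.1.** Let $F$ be continuous and monotone, let $\mu>0$, and let $z_\circ$ be the root of $H=F+\mu(\cdot-a)$. For all $y$,
$$\max\{\mu\|y-z_\circ\|,\ \|F(y)-F(z_\circ)\|\}\le\|H(y)\|. \tag{5}$$
For $\gamma>0$, the solution $y'$ of $y'=y-\gamma H(y')$ satisfies $\|H(y')\|\le\|H(y)\|/(1+\gamma\mu)$.

*Proof.* We have $H(y)=(F(y)-F(z_\circ))+\mu(y-z_\circ)$, and the two summands have a nonnegative inner product. This gives (5). Strong monotonicity gives $\langle H(y)-H(y'),H(y')\rangle\ge\gamma\mu\|H(y')\|^2$. The second claim follows by Cauchy–Schwarz. ∎

*Proof of Lemma 2.1.* Let $\Delta$ be the maximum of $\|F(\cdot)-F(x)\|$ on $[x,y]$. Assumption 1.1 gives
$$\Delta\le\ell(g+\Delta)\,\theta g/\ell(g)\le\theta(g+\Delta),$$
which proves the first claim. For the second, let $g'$ be the maximum of $\|F\|$ on $[x_*,x]$. Then $g'\le\ell(g')\|x-x_*\|$, and $t/\ell(t)$ is nondecreasing. ∎

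*Proof of Proposition 2.2.* Let $\mathcal M$ be the set-valued operator with graph
$$\big\{\big((z-\Psi(z))/h,\ (z+\Psi(z))/2\big):z\in\mathbb R^d\big\}.$$
It is monotone because $\Psi$ is nonexpansive, and maximal because $\mathcal M+\frac h2I$ is onto. Put $\mathcal B(u)=(\lambda(\|u\|)+h/2)u$. Then (3) says exactly that $x\in\mathcal M(u)+\mathcal B(u)$, and $u$ determines $z$.

The radial profile $\psi(t)=(\lambda(t)+h/2)t$ equals $\phi(t)$ for $t\le G$ and $ht/2$ for $t\ge G$. Since $h/2\ge1/\ell(G)$, we have $\psi'(t)\ge1/\ell(\min\{t,G\})$ for $t\ne G$. Fix $g>0$ and let $L=\ell(\min\{g,G\})$. The function $\psi(t)-t/L$ is nonnegative and nondecreasing on $[0,g]$. Hence $\mathcal B-I/L$ is the gradient of a convex function on the ball of radius $g$, and
$$\langle\mathcal B(u)-\mathcal B(u'),u-u'\rangle\ge\frac{\|u-u'\|^2}{\ell(\min\{g,G\})}\qquad\text{for }\|u\|,\|u'\|\le g.$$
Thus $\mathcal M+\mathcal B$ is maximal and strongly monotone, so its inverse $F$ is everywhere defined, continuous and monotone. The same inequality gives
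$$\|F(x)-F(y)\|\le\ell\big(\max\{\|F(x)\|,\|F(y)\|\}\big)\|x-y\|,$$
which implies Assumption 1.1. If $\Psi(x)=x$, then $(u,z)=(0,x)$ solves (3). ∎

## C Convergence Analysis

### C.1 Analysis of One Epoch

Fix the inputs of Algorithm 1, with $N\ge1$. Let $H=F+\mu(\cdot-a)$ have root $z_\circ$. Suppose that $G>0$ satisfies
$$G\ge14\sigma,\qquad\eta\le\frac1{4\ell(G)}, \tag{6}$$
and put $\rho=G/(4\ell(G))$, so that $\rho\ge\eta G$. Write $\xi_k=v_k-F(x_k)$ and $\zeta_k=w_k-F(\hat x_k)$. Let $\mathbb E_k$ denote expectation given the history before $v_k$ is drawn.

Call step $k$ *short* if $\gamma_k=1/(4\ell(\|v_k\|))<\eta$. Let $I_k$ be the indicator of this event, and let $S=\sum_kI_k$. Any other step has $\gamma_k=\eta$ or ends the epoch. There are therefore at most $N+1\le2N$ other steps, and $K\le2N+S$.

**Lemma C.1.** Let $D_k=\gamma_k^2\big(11\|\xi_k\|^2+11\|\zeta_k\|^2-\frac14\|v_k\|^2\big)$. For every outcome and all $z,p\in\mathbb R^d$,
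$$\begin{aligned}\|(1+\gamma_k\mu)(x_{k+1}-z)+\gamma_k(H(z)-p)\|^2\le{}&\|x_k-z-\gamma_kp\|^2-2\gamma_k\langle\zeta_k,\hat x_k-z\rangle\\&+11\gamma_k^2\big(\|p\|^2+\|F(z)\|^2\big)+D_k.\end{aligned} \tag{7}$$
Moreover,
$$\mathbb E_kD_k\le\mathbb E_k\big[22\eta^2\sigma^2(1-I_k)-\rho^2I_k/8\big]. \tag{8}$$

*Proof.* We drop the index $k$. Lemma 2.1 with $g=\|v\|+\|\xi\|$ and $\theta=1/4$ gives $\|F(\hat x)-F(x)\|\le g/3$. Hence
$$\|w-v\|\le\tfrac13\|v\|+\tfrac43\|\xi\|+\|\zeta\|. \tag{9}$$
Let $u=F(z)$. The vector on the left of (7) equals $x-z-\gamma p-\gamma(w-u)$. Its squared norm is
$$\|x-z-\gamma p\|^2-2\gamma\langle w-u,\hat x-z\rangle+\gamma^2\big(\|w-v+p-u\|^2-\|v-p\|^2\big).$$
By monotonicity, $\langle w-u,\hat x-z\rangle\ge\langle\zeta,\hat x-z\rangle$. By (9) and Cauchy–Schwarz,
$$\|w-v+p-u\|^2\le\tfrac29\|v\|^2+\tfrac{86}9\big(\|\xi\|^2+\|\zeta\|^2+\|p\|^2+\|u\|^2\big).$$
Together with $\|v-p\|^2\ge\frac12\|v\|^2-\|p\|^2$, this proves (7).

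At a short step, (6) forces $\|v\|>G$, so $\gamma\|v\|=\|v\|/(4\ell(\|v\|))\ge\rho$. Since $\gamma\le\eta$ always, $\mathbb E_kD\le22\eta^2\sigma^2-\frac14\rho^2\mathbb E_kI$. Finally, $22\eta^2\sigma^2\le22\rho^2/196\le\rho^2/8$, which gives (8). ∎

Lemma 2.1 also gives $4\gamma_k\|v_k\|\le\|x_k-x_*\|+\|\xi_k\|/L_0$. With (9), this shows inductively that every iterate is square integrable. We may therefore take expectations of sums over any bounded number of steps.

The next lemma compares the iterates with an exact proximal sequence. That sequence is used only in the analysis.

**Lemma C.2.** Given $Y\in\mathbb R^d$, define $y_1=Y$ and $y_{k+1}=y_k-\gamma_kH(y_{k+1})$. Then $K$ is finite almost surely. The point $Y^+=y_{K+1}$ satisfies $\|H(Y^+)\|\le\|H(Y)\|/101$, and
$$101\,\mathbb E\|X^+-Y^+\|^2+\frac{\rho^2}8\mathbb ES\le\|X-Y\|^2+101\cdot44\,\eta T\big(\sigma^2+\|H(Y)\|^2+\|F(z_\circ)\|^2\big). \tag{10}$$

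*Proof.* By Lemma B.1, $\|H(y_k)\|\le\|H(Y)\|/(1+\mu t_k)$ and $\|F(y_k)\|\le\|F(z_\circ)\|+\|H(Y)\|$. Apply (7) with $z=y_{k+1}$ and $p=H(y_{k+1})$:
$$\begin{aligned}(1+\gamma_k\mu)^2\|x_{k+1}-y_{k+1}\|^2\le{}&\|x_k-y_k\|^2-2\gamma_k\langle\zeta_k,\hat x_k-y_{k+1}\rangle\\&+33\eta\gamma_k\big(\|H(Y)\|^2+\|F(z_\circ)\|^2\big)+D_k.\end{aligned}$$
The inner-product term has conditional mean zero, because $\gamma_k$, $\hat x_k$ and $y_{k+1}$ are determined before $w_k$ is drawn.

Multiply by $\omega_k=1+\mu t_k\in[1,101]$. This weight is known before step $k$ and satisfies $\omega_{k+1}\le\omega_k(1+\gamma_k\mu)^2$. Sum over $k\le\min\{K,j\}$ and take expectations. By (8), $\sum\gamma_k\le T$ and $\eta^2\sum(1-I_k)\le2\eta T$, the right side of (10) bounds
$$\mathbb E\big[\omega_i\|x_i-y_i\|^2\big]+\frac{\rho^2}8\,\mathbb E\sum_{k<i}I_k,\qquad i=\min\{K,j\}+1.$$
Letting $j\to\infty$ shows that $\mathbb ES<\infty$, so $K$ is finite. Fatou's lemma and $\omega_{K+1}=101$ finish the proof. ∎

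**Lemma C.3.** There are a random vector $V$ and an integrable random variable $W$ with
$$\mathbb EV=0,\qquad\mathbb E\|V\|^2\le\eta T\sigma^2,\qquad\mathbb EW\le44\eta T\sigma^2,$$
such that almost surely, for all $z$ simultaneously,
$$\begin{aligned}\|X^+-z\|^2+200\|\bar X-z\|^2+2T\langle H(z),\bar X-z\rangle\le{}&\|X-z\|^2+11\eta T\|F(z)\|^2\\&+2\langle V,z-z_\circ\rangle+W.\end{aligned} \tag{11}$$

*Proof.* With $p=0$, the left side of (7) is at least
$$(1+2\gamma_k\mu)\|x_{k+1}-z\|^2+2\gamma_k\langle H(z),x_{k+1}-z\rangle.$$
Summing over $k$ and applying Jensen's inequality gives (11), with
$$V=\sum_{k\le K}\gamma_k\zeta_k,\qquad W=\sum_{k\le K}\big(D_k-2\gamma_k\langle\zeta_k,\hat x_k-z_\circ\rangle\big).$$
The partial sums of $V$ form a martingale and $\sum\gamma_k^2\le\eta T$, which gives the claims on $V$. The partial sums of $W$ have mean at most $44\eta T\sigma^2$ by (8). Summing (7) at $z=z_\circ$, $p=0$ shows that they are bounded below by the constant $-\|X-z_\circ\|^2-11\eta T\|F(z_\circ)\|^2$. Fatou's lemma gives the claims on $W$. ∎

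### C.2 Proof of Proposition 3.1

Assume $A\ge10^8$. Until $A$ and $A'$ are fixed, the constants below do not depend on them. Epoch $s$ satisfies (6) with $G=G_s$, and
$$\mu_s^2\eta_sT_s=10^4/N_s\le10^{-4}.$$
We apply the lemmas of Appendix C.1 conditionally on the history before each epoch.

Let $H_s=F+\mu_s(\cdot-a_s)$ have root $z_s$. Start the proximal sequence at $Y_{-n}=x_0$, and let $Y_{s+1}$ be its endpoint after epoch $s$. Define
$$d_s=\mathbb E\|X_s-Y_s\|^2,\qquad b_s=\frac{\mathbb E\|H_s(Y_s)\|^2}{\mu_s^2},\qquad q_s=b_s+d_s,$$
$$r_s=\mathbb E\|a_s-z_s\|^2=\frac{\mathbb E\|F(z_s)\|^2}{\mu_s^2},\qquad e_s=\mathbb E\|\bar X_s-z_s\|^2,\qquad f_s=\mathbb E\|\bar X_s-a_s\|^2.$$
Put $\nu_s=\eta_sT_s\sigma^2$ and $\iota_s=\nu_s+\mu_s^2\eta_sT_sr_s$. By (5),
$$\mathbb E\|X_s-z_s\|^2\le2q_s. \tag{12}$$

**Step 1: recursions for all epochs.** Take $z=x_*$ in (11). Since $H_s(x_*)=\mu_s(x_*-a_s)$, the last two terms on the left add up to
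$$100\big(\|\bar X_s-a_s\|^2+\|\bar X_s-x_*\|^2-\|a_s-x_*\|^2\big).$$
Let $\Phi_s=\mathbb E\big[\|X_s-x_*\|^2+200\|a_s-x_*\|^2\big]$. The definition of $a_{s+1}$ and convexity of the squared norm give
$$\Phi_{s+1}+100f_s\le\Phi_s+44\nu_s,\qquad\Phi_{-n}\le201R^2. \tag{13}$$
Inequality (5) at $y=x_*$ gives $r_s\le\Phi_s/200$, so every $r_s$ is finite.

Next, (11) at $z=z_s$ together with (12), and (10), give respectively
$$e_s\le\frac{q_s}{100}+\frac{\iota_s}4,\qquad d_{s+1}\le\frac{q_s}{100}+44\iota_s. \tag{14}$$
The updates of $\mu_s$ and $a_s$ yield, for every $y$,
$$\frac{H_{s+1}(y)}{\mu_{s+1}}=\frac{2H_s(y)}{\mu_s}-(y-z_s)+\frac32(a_s-z_s)-\frac12(\bar X_s-z_s)\qquad(s<0),$$
$$H_{s+1}(y)=H_s(y)-\mu_s(\bar X_s-y)\qquad(s\ge0). \tag{15}$$
In both cases, (5) implies
$$\frac{\|H_{s+1}(y)\|}{\mu_{s+1}}\le\frac{3\|H_s(y)\|}{\mu_s}+\frac12\|\bar X_s-z_s\|+\frac32\|a_s-z_s\|\,\mathbf 1_{s<0}.$$
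Take $y=Y_{s+1}$ and use Lemma C.2. Squaring gives $b_{s+1}\le b_s/100+e_s+7r_s\mathbf 1_{s<0}$. Combining this with (14),
$$q_{s+1}\le\tfrac3{100}q_s+45\iota_s+7r_s\mathbf 1_{s<0}. \tag{16}$$

**Step 2: the halving phase.** For $s<0$, the choice of $P_s$ gives $\nu_s\le2^sR^2$. By (13), $\sum_{s<0}f_s\le CR^2$ and $r_0\le CR^2$.

We have $r_s\le2f_s+2e_s$ and $\iota_s\le\nu_s+10^{-4}r_s$. Hence (14) gives $r_s\le3f_s+q_s/40+\nu_s$, and (16) becomes
$$q_{s+1}\le\tfrac14q_s+24f_s+53\nu_s\qquad(s<0).$$
Since $q_{-n}=\|F(x_0)\|^2/\mu_{-n}^2\le R^2$, summation yields
$$\sum_{s=-n}^0(q_s+r_s)\le CR^2. \tag{17}$$

**Step 3: the doubling phase.** Put $Q=\max_{0\le s\le m}\mathbb E\|F(z_s)\|^2<\infty$ and $\Xi=10^4(\delta^2+Q)/A$. The choice of $P_s$ gives
$$\sum_{s=0}^{m-1}\mu_s^2\iota_s\le(\sigma^2+Q)\sum_{s=0}^{m-1}\mu_s^2\eta_sT_s\le\Xi. \tag{18}$$
By (16), $\mu_{s+1}^2q_{s+1}\le0.12\,\mu_s^2q_s+180\,\mu_s^2\iota_s$ for $s\ge0$. By (17), $\mu_0^2q_0\le C\delta^2$. Using also (14), we obtain
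$$\sum_{s=0}^m\mu_s^2q_s+\sum_{s=0}^{m-1}\mu_s^2e_s\le C(\delta^2+\Xi). \tag{19}$$

Fix $t\in\{0,\dots,m\}$. By (5) and (15), $\|z_{j+1}-z_j\|\le\frac12\|\bar X_j-z_j\|$ for $j\ge0$. Therefore
$$\mu_s\|z_t-z_s\|\le\sum_{j=s}^{t-1}2^{s-j-1}\mu_j\|\bar X_j-z_j\|.$$
The weights sum to at most one over $j$, and also over $s$. Cauchy–Schwarz then gives
$$\sum_{s=0}^{t-1}\mu_s^2\,\mathbb E\|z_t-z_s\|^2\le\sum_{j=0}^{t-1}\mu_j^2e_j. \tag{20}$$

Identity (15) implies $\|H_s(z)\|^2\le\|H_{s+1}(z)\|^2+2\mu_s\langle H_s(z),\bar X_s-z\rangle$. We sum this at $z=z_t$, where $H_t(z_t)=0$. Inequality (11) holds for all $z$ at once, so it applies at this random point:
$$\|H_0(z_t)\|^2\le\sum_{s=0}^{t-1}\frac{\mu_s^2}{100}\Big(2\|X_s-z_s\|^2+3\|z_t-z_s\|^2+11\eta_sT_s\|F(z_t)\|^2+\|V_s\|^2+W_s\Big).$$
By (12) and (18)–(20), the expectation of the right side is at most $C(\delta^2+\Xi)$. By (5), $\|F(z_t)\|\le\|F(z_0)\|+\|H_0(z_t)\|$, and $\mathbb E\|F(z_0)\|^2=\mu_0^2r_0\le C\delta^2$. Maximizing over $t$ gives $Q\le C_1(\delta^2+\Xi)$ for an absolute constant $C_1$.

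Now fix $A=\max\{10^8,\,2\cdot10^4C_1\}$. Then $Q\le C_1\delta^2+\frac12(\delta^2+Q)$, so $Q\le C\delta^2$. With (19),
$$\mu_s^2(q_s+r_s)\le C\delta^2\qquad(0\le s\le m). \tag{21}$$

**Step 4: accuracy.** By (12) and (21),
$$\mathbb E\big[\|F(z_m)\|^2+4\mu_m^2\|X_m-z_m\|^2\big]\le C_2\delta^2$$
for an absolute constant $C_2\ge1$. Fix $A'=\sqrt{40C_2}$. With probability at least $9/10$, the quantity in brackets is at most $\varepsilon^2/4$. On that event, $\|F(z_m)\|\le\varepsilon/2$ and $\|X_m-z_m\|\le\varepsilon/(4\ell(\varepsilon))$. Lemma 2.1 with $g=\varepsilon/2$ and $\theta=1/2$ gives $\|F(X_m)\|\le\varepsilon$.

**Step 5: number of calls.** Let $\rho_s=G_s/(4\ell(G_s))$. Since $G_{s+1}\ge G_s/2$, we have $\rho_{s+1}\ge\rho_s/2$. Divide (10) by $\rho_s^2$ and sum over the epochs. The terms $d_s/\rho_s^2$ telescope, and $d_{-n}=0$. Using $\eta_sT_s/\rho_s^2\le400\,\ell(G_s)/(\mu_sG_s^2)$ and the fact that $\ell(t)/t^2$ decreases, we get
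$$\sum_s\mathbb ES_s\le C\sum_s\Big(\frac{\ell(G_s)}{\mu_s}+\frac{\ell(g_s)}{\mu_s}\cdot\frac{\mu_s^2(b_s+r_s)}{g_s^2}\Big). \tag{22}$$

Observe that $\Gamma=\sum_{s=-n}^0\ell(g_s)/\mu_s$ and that its terms decrease with $|s|$. Hence $(|s|+1)\ell(g_s)/\mu_s\le\Gamma$ for $s\le0$.

- For $s<0$ we have $\mu_s^2/g_s^2=(|s|+1)/R^2$. By (17), the second terms in (22) sum to at most $C\Gamma$ over this range.
- For $s\ge0$, by (21), they sum to at most $C\sum_{s\ge0}\ell(\delta)/\mu_s\le C\Gamma$.

Next, $\ell(G_s)\le14\ell(\sigma)+\ell(g_s)$ and $\sum_s1/\mu_s\le3R/\delta$, so
$$\sum_s\frac{\ell(G_s)}{\mu_s}\le C\Big(\Gamma+\frac{\ell(\sigma)R}\varepsilon\Big).$$
Finally, $\sum_sP_s\le n+2m^2(1+\sigma^2/\delta^2)$. Here $m\le C\log(2+\kappa)$, and $m^2\le C(1+\Gamma)$ because $\Gamma\ge\ell(\delta)R/\delta\ge\kappa$. Epoch $s$ makes at most $2(2N_s+S_s)$ calls, which proves (4). ∎

### C.3 Proof of Theorem 3.2

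For $\alpha=1$, Choudhury and Loizou (2025, Proposition 3.1) prove that
$$\|F(x)-F(y)\|\le(L_0+L_1\|F(x)\|)\,e^{L_1\|x-y\|}\|x-y\|.$$
In particular, $\|F(y)\|\le L_0\|y-x_*\|e^{L_1\|y-x_*\|}$. Put $b=(L_1R)^{2/5}$. If $b<1$, we run Algorithm 2 directly with $M=eL_0R$.

If $b\ge1$, set
$$r=b/L_1\le R,\qquad J=\lfloor4b^3\rfloor+1,\qquad\Sigma=\sigma\sqrt{10J},\qquad M'=4R\big(L_0e^b+\Sigma/r\big).$$
The warm start begins at $x=x_0$ and has at most $J$ rounds. Each round draws $v=\widetilde F(x)$. It stops if $\|v\|\le M'$, and otherwise replaces $x$ by $x-\frac r2v/\|v\|$.

By Chebyshev's inequality and a union bound, with probability at least $9/10$ all errors in these rounds have norm at most $\Sigma$. We work on this event. Suppose $\|x-x_*\|\le R$ and $\|v\|>M'$, and let $y=x_*+rv/\|v\|$. Monotonicity and $\|x-y\|\le2R$ give
$$\langle v,x-y\rangle\ge-2R(L_0re^b+\Sigma)=-rM'/2.$$
Hence $\langle v/\|v\|,x-x_*\rangle\ge r/2$, and the step lowers $\|x-x_*\|^2$ by at least $r^2/4$. Since $Jr^2/4>R^2$, the stopping test must succeed in some round. The resulting point has $\|x-x_*\|\le R$ and $\|F(x)\|\le M:=M'+\Sigma$. We run Algorithm 2 from it.

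In both cases, $n\le C\big(b+\log(2+L_0R/\varepsilon+\sigma/\varepsilon)\big)$. Therefore
$$(n+1)^3\le C\big(1+(L_1R)^{6/5}+L_0R/\varepsilon+\sigma^2/\varepsilon^2\big).$$
By Young's inequality,
$$\Gamma\le\frac{2L_0R}\delta+2L_1R\sqrt{n+1}\le\frac{2L_0R}\delta+2(L_1R)^{6/5}+2(n+1)^3.$$
Substituting into (4) and adding the $J$ calls of the warm start gives the stated budget. The warm start, the accuracy guarantee and the cap on the number of calls each fail with probability at most $1/10$. ∎

### C.4 Proof of Theorem 3.3

Let $g=\|F(x_0)\|$. If $g\ge\varepsilon$, Lemma 2.1 gives $g\le R\ell(g)\le R(g/\varepsilon)^\alpha\ell(\varepsilon)$, that is, $(g/\varepsilon)^{1-\alpha}\le\kappa$. So $M$ is a valid bound, and $n\le C(1+\kappa/(1-\alpha))$. Summing a geometric series gives
$$\Gamma\le\frac{\ell(\delta)R}{\delta\,(1-2^{-(1-\alpha)})}\le\frac{C\kappa}{1-\alpha}.$$
Now apply Proposition 3.1. By Markov's inequality, the run is aborted with probability at most $1/10$. ∎

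## D Lower Bounds

### D.1 Proof of Theorem 3.4

The notation of Appendix C is not used here. Take $x_0=0$ and set
$$G=\max\{\sigma,\varepsilon\},\qquad h=\frac2{\bar\ell(G)},\qquad n=\Big\lfloor\frac R{4h\varepsilon}\Big\rfloor,\qquad\beta=\frac R{\sqrt n}.$$
The hypothesis reads $R\ge8\phi(\varepsilon)$. Since $h\varepsilon\le2\phi(\varepsilon)$, we have $n\ge1$, and hence $n\ge R/(8h\varepsilon)$. Choose $\vartheta>0$ so small that
$$(n+1)\vartheta\le\beta/4,\qquad\vartheta\sqrt n\le hG/2.$$

**Step 1: the operator.** Let $\mathbf U\in\mathbb R^{d\times n}$ have orthonormal columns $e_1,\dots,e_n$. Let $\Pi$ be the projection onto the centered ball of radius $\Lambda=R+2hG$, and let $\operatorname{clip}$ be the projection onto $[0,\beta]$. Define
$$\Psi(z)=\sum_{i=1}^n\tau_ie_i,\qquad\tau_1=\beta,\qquad\tau_{i+1}=\operatorname{clip}\big(\langle e_i,\Pi z\rangle-\vartheta\big).$$
This map is nonexpansive and satisfies $\|\Psi(z)\|\le R$. It fixes the point $\sum_i(\beta-(i-1)\vartheta)e_i$. The operator $F$ given by Proposition 2.2 therefore satisfies Assumptions 1.1 and 1.2.

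For a query $x$, let $(u,z)$ solve (3). Write $\lambda=\lambda(\|u\|)$ and $q=\lambda/(h+\lambda)$, and let $\tau_i$ be the coefficients of $\Psi(z)$. Then (3) gives
$$F(x)=u=\frac x{h+\lambda}-\sum_{i=1}^ns_ie_i,\qquad s_i:=\frac{\tau_i}{h+\lambda},\qquad z=(1-q)x+q\Psi(z). \tag{23}$$
There are two regimes.

- If $\|u\|\ge G$, then $\lambda=0$ and $z=x$.
- If $\|u\|\le G$, then $(\lambda+h/2)\|u\|=\phi(\|u\|)\le hG/2$. By (3), both $x$ and $z$ have norm at most $\Lambda$, so $\Pi$ fixes them.

Define the progress $k(x)$ as the largest $i$ with $|\langle e_i,\Pi x\rangle|>\vartheta$, or $0$ if there is none.

**Step 2: a small residual requires progress.** We claim that
$$k(x)\le n/2\quad\Longrightarrow\quad\|F(x)\|>\varepsilon. \tag{24}$$
Suppose instead that $k(x)\le n/2$ and $\|u\|\le\varepsilon$. Since $\langle e_i,z\rangle=\tau_i+h\langle e_i,u\rangle$ and $\tau_i\in[0,\beta]$, we have $\tau_{i+1}\ge\tau_i-h|\langle e_i,u\rangle|-\vartheta$. Thus, for all $i$,
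$$\tau_i\ge\beta-h\sqrt n\,\varepsilon-n\vartheta\ge\tfrac34\beta-n\vartheta.$$
For each of the at least $n/2$ indices $i>k(x)$, it follows that $\tau_i-\langle e_i,x\rangle\ge\beta/2$. By (23),
$$\frac R{2\sqrt2}\le\|x-\Psi(z)\|=(h+\lambda)\|u\|\le2\phi(\varepsilon)\le\frac R4,$$
a contradiction.

**Step 3: the undiscovered coefficients are small.** Let $k=k(x)$, and put $s_i=0$ for $i>n$. Define
$$Y^2=\sum_{j\ge1}j^2s_{k+1+j}^2.$$
We claim that $Y=0$ if $\|u\|\ge G$, and that $Y\le G$ otherwise.

In the first case $z=x$, so $\tau_{i+1}=0$ for all $i>k$.

In the second case, (23) gives $\langle e_i,z\rangle\le\vartheta+q\tau_i$ for $i>k$. Hence $0\le s_{i+1}\le qs_i$ for these $i$. Let $Y_0^2=\sum_{i>k}s_i^2$. Shifting the index and applying the triangle inequality,
$$Y\le q\Big(\sum_{j\ge0}(j+1)^2s_{k+1+j}^2\Big)^{1/2}\le q(Y+Y_0).$$
By (23), $Y_0\le\|u\|+\vartheta\sqrt n/(h+\lambda)$. Since $q/(1-q)=\lambda/h$, we conclude that
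$$Y\le\frac{\lambda\|u\|+\vartheta\sqrt n}h\le G.$$

**Step 4: the oracle.** Each call draws an independent integer $Z\ge1$ with $\mathbb P(Z\ge j)=j^{-2}$ for $j\ge1$. Note that $\mathbb EZ<2$. If $\|F(x)\|\le\varepsilon$, the oracle returns $F(x)$. Otherwise it returns
$$\widetilde F(x)=\frac x{h+\lambda}-\sum_{i=1}^n\frac{\mathbf 1\{Z\ge i-k(x)-1\}}{\mathbb P(Z\ge i-k(x)-1)}\,s_ie_i. \tag{25}$$
This oracle is unbiased, and its variance is at most $Y^2$. By Step 3, the variance vanishes unless $\varepsilon<\|F(x)\|<G$. In that case $G=\sigma$, and the variance is at most $\sigma^2$. So Assumption 1.3 holds. The sum in (25) involves only indices $i\le k(x)+1+Z$.

**Step 5: random embedding.** Consider a method making $N\le R/(200h\varepsilon)\le n/25$ calls. By adding calls if necessary, assume it makes exactly $N$. Denote its queries by $x_1,\dots,x_N$ and its output by $x_{N+1}$. Draw $\mathbf U$ uniformly at random, independently of everything else.

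Put $k_t=\sum_{j\le t}(1+Z_j)$, with $k_0=0$. By Markov's inequality, $k_N\le n/2$ with probability at least $3/4$. Condition on such values of $Z_1,\dots,Z_N$ and on the internal randomness of the method.

Consider a modified run in which the answer to $x_t$ is (25) with all terms $i>k_t$ deleted. We will show that, with probability at least $3/4$, this run satisfies
$$k(x_t)\le k_{t-1}\qquad\text{for all }1\le t\le N+1. \tag{26}$$

The construction commutes with rotations, so $\lambda$, the $s_i$ and $k(x)$ depend only on $\|x\|$ and $\mathbf U^\top x$. In the modified run, $x_1,\dots,x_t$ are therefore determined by the data
$$\mathcal D_t=\big(\mathbf U^\top x_1,\dots,\mathbf U^\top x_{t-1};\ e_1,\dots,e_{k_{t-1}}\big).$$
Let $\mathcal W_t$ be the span of $x_1,\dots,x_{t-1}$ and $e_1,\dots,e_{k_{t-1}}$. If an orthogonal map $O$ fixes $\mathcal W_t$ pointwise, then replacing $\mathbf U$ by $O\mathbf U$ leaves $\mathcal D_t$ unchanged. By induction on $t$, the conditional law of $\mathbf U$ given $\mathcal D_t$ is invariant under all such maps.

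Let $p_t$ be the normalized component of $x_t$ orthogonal to $\mathcal W_t$, or $0$ if that component vanishes. By invariance, $\mathbb E[\|\mathbf U^\top p\|^2\mid\mathcal D_t]$ is the same for all unit vectors $p\perp\mathcal W_t$. Its sum over an orthonormal basis of $\mathcal W_t^\perp$ is at most $n$. Hence $\mathbb E\|\mathbf U^\top p_t\|^2\le n/(d-N-n)$. With probability at least $3/4$,
$$\sum_{t\le N+1}\|\mathbf U^\top p_t\|^2\le\chi^2:=\frac{4n(N+1)}{d-N-n}.$$
Take $d$ so large that $\chi\le\min\{1/2,\ \vartheta/(2\Lambda)\}$, and work on this event.

The nonzero $p_j$ are orthonormal, so $\|\mathbf U^\top p\|\le\chi\|p\|$ for every $p$ in their span. Write $x_t=p+e$, with $p$ in that span and $e\in\operatorname{span}\{e_1,\dots,e_{k_{t-1}}\}$. Projecting orthogonally to the columns of $\mathbf U$ gives $\|x_t\|\ge\sqrt{1-\chi^2}\,\|p\|$. For $i>k_{t-1}$, we therefore have
$$|\langle e_i,x_t\rangle|=|\langle e_i,p\rangle|\le2\chi\|x_t\|.$$
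Since $\Pi x_t$ is a multiple of $x_t$, this gives $|\langle e_i,\Pi x_t\rangle|\le2\chi\Lambda\le\vartheta$, which is (26).

When (26) holds, (24) shows that $\|F(x_t)\|>\varepsilon$ for all $t\le N+1$. The true oracle then uses (25) at every query, and all the deleted terms are zero. So the true and modified runs coincide, and the method fails. This happens with probability at least $(3/4)^2>1/2$. Averaging over $\mathbf U$ yields a fixed instance on which the failure probability is at least $1/2$. ∎

### D.2 Proof of Corollary 3.5

The upper bounds follow from Theorems 3.2 and 3.3. Since $\bar\ell\ge L_0$, Theorem 3.4 applies, and in particular $\mathcal N^*\ge1$. We bound $\mathcal N^*$ below by each term separately.

**The term proportional to $R/\varepsilon$.** This follows from Theorem 3.4 and (2). For $\alpha=1$ we also use $L_1\sigma/L_0\le L_1\sigma R/\varepsilon\le\mathcal N$.

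**The variance term.** For $\sigma>0$ we use the standard two-point argument. Take $x_0=0$ and $F_\pm(x)=L_0x\pm2\varepsilon$ on $\mathbb R$, with additive Gaussian noise of variance $\sigma^2$. Both roots lie within distance $R$, and no point is an $\varepsilon$-solution for both operators. A successful method thus separates the two transcript laws by at least $1/3$ in total variation. Each call contributes $8\varepsilon^2/\sigma^2$ to their Kullback–Leibler divergence. Pinsker's inequality gives $\mathcal N^*\ge\sigma^2/(36\varepsilon^2)$.

**The term $(L_1R)^{6/5}$.** Rudomanov et al. (2026, Theorem 2.8) prove the following for $\alpha=1$ and $L_0R\ge\varepsilon$. If a randomized method with an exact oracle succeeds with probability at least $2/3$ under Assumptions 1.1 and 1.2 in every dimension, then its worst-case expected number of calls $\mathcal T$ satisfies
$$1+\mathcal T\ge\frac{c\,(L_1R)^{6/5}}{\log^{4/5}(2+L_1R)}.$$
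An exact oracle satisfies Assumption 1.3, so this bound also holds with $\mathcal N^*$ in place of $\mathcal T$. ∎
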